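# Stability of Taylor methods for generalized equations with a pseudo-Hölder solution map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geoffroy, Hilout and Piétrus proved that the second-degree Taylor method for $y\in f(x)+G(x)$ converges cubically, uniformly in small $y$, when $\nabla^2f$ is Lipschitz and $(f+G)^{-1}$ is pseudo-Lipschitz. We assume only that $(f+G)^{-1}$ is pseudo-Hölder of order $\alpha>1/3$, and we obtain uniform convergence of order $3\alpha$. For arbitrary Banach spaces and closed-graph maps $G$, the subproblems are solved up to a defect $O(\|x_{k+1}-x_k\|^{2/(1-\alpha)})$, which is zero when $\alpha=1$. No defect is needed if the solutions are isolated and a finite-rank correction makes the problem strongly regular. None is needed either if $G$ is a semialgebraic maximal monotone map on $\mathbb R^n$, and the convergence is then cubic for almost every small $y$. Conversely, uniform convergence of order $3\alpha$ for all splittings of $f+G$, with common constants, implies the pseudo-Hölder property. The threshold $1/3$, the order $3\alpha$ and the exponent $2/(1-\alpha)$ are sharp. Taylor methods of other degrees are treated at the same time.

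**Key words.** Set-valued mapping, generalized equation, uniform convergence, Hölder metric regularity, topological degree.

**AMS subject classification.** 49J53, 47H04, 47H11, 65K10

## 1 Introduction

Systems of equations, complementarity problems and variational inequalities can all be written as a generalized equation
$$0\in f(x)+G(x),\tag{1}$$
where $f$ is smooth and $G$ is set-valued. Since the data are rarely exact, one wants a method whose attraction region and rate persist when (1) is replaced by
$$y\in f(x)+G(x)\tag{2}$$
with $y$ small. This paper studies that question at degenerate solutions.

Throughout, $X$ and $Y$ are nonzero real Banach spaces, $B_r(x)$ is the closed ball of center $x$ and radius $r$, the map $G:X\rightrightarrows Y$ has closed graph, and $x^*$ solves (1). We write $S=(f+G)^{-1}$. We fix an integer $p\ge1$ and assume that $f:X\to Y$ is $p$ times Fréchet differentiable on an open convex neighborhood $\Omega$ of $x^*$, with $\nabla^pf$ Lipschitz on $\Omega$ with constant $L>0$. Set
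$$A(u,x)=\sum_{j=0}^p\frac1{j!}\nabla^jf(x)(u-x)^j .$$
The Taylor method of degree $p$ for (2) is
$$y\in A(x_{k+1},x_k)+G(x_{k+1}).\tag{3}$$
It is Newton's method for $p=1$, and the method of Geoffroy, Hilout and Piétrus [15] for $p=2$.

The map $S$ is *pseudo-Hölder of order* $\alpha\in(0,1]$ at $(0,x^*)$ if there are $a,M>0$ such that, for all $y',y''\in B_a(0)$ and $x'\in S(y')\cap B_a(x^*)$, some $x''\in S(y'')$ satisfies
$$\|x'-x''\|\le M\|y'-y''\|^\alpha .\tag{4}$$
We always take $B_a(x^*)\subset\Omega$. This property is equivalent to Hölder metric regularity of $f+G$ (see [13, 18]), and for $\alpha=1$ it is pseudo-Lipschitzness. Theorem 3.1 of [16] states that, for $p=2$ and $\alpha=1$, method (3) converges cubically, with an attraction region and a constant independent of small $y$.

The restriction $\alpha=1$ matters in nonlinear programming. The Karush–Kuhn–Tucker system has the form (1), with $G$ the normal cone map of a polyhedron, and pseudo-Lipschitzness then forces strong regularity [9]. Consider instead the problem
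$$\text{minimize }\ x^3/3-x^4/4-yx\quad\text{subject to }\ x\ge0 .$$
Here $f(x)=x^2-x^3$, $G=N_{[0,\infty)}$, and $S$ is pseudo-Hölder of order $1/2$ at $(0,0)$ but not pseudo-Lipschitz. For $y=0$ and small $x_0>0$, Newton's method gives $x_{k+1}\sim x_k/2$, whereas (3) with $p=2$ gives $x_{k+1}\sim x_k^{3/2}$.

Uniform convergence of Newton's method goes back to Dontchev [8] and was developed in [10, 1]. A Halley-type method is analyzed in [25]. These works assume metric or strong regularity. Regularity of Hölder type was applied to inclusions in [14]. Under strong Hölder subregularity, rates for Newton sequences that are assumed to exist are given in [5, 20]. Regularized methods for optimization and monotone problems under Hölder error bounds are studied in [17, 19], and the order $3/2$ appears for tensor methods at certain singular roots of equations in [11].

The difficulty in extending [16] is the solvability of (3). For $\alpha=1$ it comes from the stability of pseudo-Lipschitzness under smooth perturbations. The Hölder version of this stability in [7] concerns perturbations $g$ with $\|g(x)-g(x')\|^\alpha\le\mu\|x-x'\|$. For $\alpha<1$ such maps are constant on balls, so Taylor remainders are not covered. The covering theorems of [24] are stated at a fixed base point and use acyclic fibers or higher-order surjectivity conditions.

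We assume $\alpha>1/(p+1)$ and put $\theta=(p+1)\alpha$. In Section 2 we prove uniform convergence of order $\theta$ when a small defect is allowed in (3), and we prove a converse. The defect is zero for $\alpha=1$, so Theorem 3.1 of [16] is a special case. In Section 3 we remove the defect, under a finite-rank condition, when the solutions are isolated or when $G$ is semialgebraic on $\mathbb R^n$ and $p\ge2$. For $p=2$ this covers the Karush–Kuhn–Tucker system of every nonlinear program with Lipschitz third derivatives whose solution map is pseudo-Hölder of order $\alpha>1/3$. Section 4 shows that the exponents are sharp and that the defect cannot be removed in general.

## 2 Uniform convergence

Let $1/(p+1)<\alpha\le1$ and $\theta=(p+1)\alpha$. For $K\ge0$ put $\tau_K(t)=Kt^{p/(1-\alpha)}$ if $\alpha<1$, and $\tau_K\equiv0$ if $\alpha=1$. Since $\theta>1$, we have $\tau_K(t)=o(t^{p+1})$ as $t\to0$. Consider the method
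$$y+e_k\in A(x_{k+1},x_k)+G(x_{k+1}),\qquad \|e_k\|\le\tau_K(\|x_{k+1}-x_k\|).\tag{5}$$
It coincides with (3) when $K=0$ or $\alpha=1$. Let $P_{x_k}(y)$ denote the set of points $x_{k+1}$ allowed by (5).

With $R_\xi(u)=f(u)-A(u,\xi)$, the inclusion in (5) reads
$$x_{k+1}\in S\big(y+e_k+R_{x_k}(x_{k+1})\big),\tag{6}$$
and Taylor's formula gives, for $u,\xi\in\Omega$,
$$\|R_\xi(u)\|\le L\|u-\xi\|^{p+1},\qquad\|\nabla R_\xi(u)\|\le L\|u-\xi\|^p.\tag{7}$$

We call (5) *uniformly convergent of order* $\theta$ if there are $\sigma,b,\gamma>0$ with the following property. For all $y\in B_b(0)$ and $x_0\in B_\sigma(x^*)$, the set $S(y)\cap B_\sigma(x^*)$ is nonempty, and each of its points $x$ is the limit of a sequence that starts from $x_0$ and satisfies (5) and
$$\|x_{k+1}-x\|\le\gamma\|x_k-x\|^\theta\qquad(k\ge0).\tag{8}$$

We also use a rule that requires no knowledge of a solution. A sequence has *short steps* if
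$$x_{k+1}\in P_{x_k}(y),\qquad\|x_{k+1}-x_k\|\le2\operatorname{dist}(x_k,P_{x_k}(y)).$$

The first lemma reduces convergence to the following property of a single step.

**(P)** There are $r,\gamma>0$ such that, for all $y\in B_r(0)$, $\xi\in B_r(x^*)$ and $x\in S(y)\cap B_r(x^*)$, some $u\in P_\xi(y)$ satisfies $\|u-x\|\le\gamma\|\xi-x\|^\theta$.

The argument for short steps follows Fischer [12].

**Lemma 2.1** *Assume (4) and (P). Then there are $\sigma,b,\gamma$ for which (5) is uniformly convergent of order $\theta$ and the following holds. For $y\in B_b(0)$ and $x_0\in B_\sigma(x^*)$, a sequence with short steps can always be continued. Every such sequence converges to some $x\in S(y)$ and satisfies (8) and*
$$\|x-x_0\|\le8\operatorname{dist}(x_0,S(y)).$$
*In particular, $\|x-x_0\|\le8M\|y-y_0\|^\alpha$ if $x_0\in S(y_0)$ with $y_0\in B_b(0)$.*

**Proof.** Decrease $r$ so that $r\le a$ and $\gamma(2r)^{\theta-1}\le1/2$. Put $C=4^\theta M(K+L)^\alpha$ and choose $\sigma$ with
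$$20\sigma\le\min\{r,1\},\qquad \sigma+(K+L)(8\sigma)^{p+1}\le a,\qquad C(2\sigma)^{\theta-1}\le1/2 .$$
Take $b\le\sigma$ with $Mb^\alpha\le\sigma$. By (4), $S(y)$ meets $B_\sigma(x^*)$ for $y\in B_b(0)$. If $x$ lies in this intersection, each application of (P) at least halves the distance to $x$. The iterates therefore stay in $B_{3\sigma}(x^*)$ and satisfy (8).

For short steps, let $\delta_k=\operatorname{dist}(x_k,S(y))$, so that $\delta_0\le2\sigma$. Suppose that $\|x_{i+1}-x_i\|\le4\delta_i$ and $\delta_{i+1}\le\delta_i/2$ for $i<k$. Then $x_k\in B_{17\sigma}(x^*)$. Applying (P) to solutions that nearly attain $\delta_k$ gives
$$\operatorname{dist}(x_k,P_{x_k}(y))\le\delta_k+\gamma\delta_k^\theta\le2\delta_k .$$
A short step exists if this distance is positive. If it is zero, then (6) and closedness of the graph give $x_k\in S(y)$, and $x_{k+1}=x_k$ is a short step.

Every short step has length at most $4\delta_k$, so $x_{k+1}\in B_{17\sigma}(x^*)$. By (6), (7) and (4),
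$$\delta_{k+1}\le M\big((K+L)(4\delta_k)^{p+1}\big)^\alpha=C\delta_k^\theta\le\delta_k/2 .$$
This completes the induction. Hence $(x_k)$ converges to some $x\in S(y)$, and $\delta_k\le\|x_k-x\|\le8\delta_k$. Inequality (8) follows after replacing $\gamma$ by $\max\{\gamma,8C\}$. The last assertion follows from (4). □

To obtain (P) we run a Lyusternik–Graves iteration, and we stop it at the scale where it ceases to contract.

**Proposition 2.1** *Assume (4). Then (P) holds, with $K=(2\cdot4^pML)^{1/(1-\alpha)}$ if $\alpha<1$ and with $K=0$ if $\alpha=1$.*

**Proof.** Put $\gamma=ML^\alpha/(1-2^{-\alpha})$ and choose $r\le a/2$ with
$$\gamma(2r)^{\theta-1}\le1/2,\qquad 2L(2r)^{p+1}\le a/2,\qquad 2ML(4r)^p\le1 .$$
Let $y,\xi,x$ be as in (P) and let $t=\|\xi-x\|$. If $t=0$, take $u=x$. Otherwise $R_\xi$ is Lipschitz with constant $\ell=L(2t)^p$ on $B_{t/2}(x)\subset B_a(x^*)$. Put $\delta=(2M\ell)^{1/(1-\alpha)}$ if $\alpha<1$, and $\delta=0$ if $\alpha=1$.

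Start with $u_0=x$ and $v_0=y$. Given $u_j\in S(v_j)$, set
$$v_{j+1}=y+R_\xi(u_j),\qquad d_j=\|v_{j+1}-v_j\| .$$
Then
$$y+(v_j-v_{j+1})\in A(u_j,\xi)+G(u_j).\tag{9}$$
If $d_j\le\delta$, stop. Otherwise use (4) to choose $u_{j+1}\in S(v_{j+1})$ with $\|u_{j+1}-u_j\|\le Md_j^\alpha$.

We check by induction that this is legitimate and that $d_j\le2^{-j}Lt^{p+1}$. For $j=0$ the bound is (7). If it holds up to $j$, then $\|v_{j+1}-y\|\le2Lt^{p+1}\le a/2$, so (4) applies, and
$$\|u_{j+1}-x\|\le M\sum_{i\le j}d_i^\alpha\le\gamma t^\theta\le t/2 .$$
Hence $d_{j+1}\le\ell Md_j^\alpha\le d_j/2$. The last inequality uses $d_j>\delta$ if $\alpha<1$, and $2M\ell\le1$ if $\alpha=1$.

If $\alpha<1$, then $\delta>0$, so the process stops at some $u=u_j$. Since $\|u-\xi\|\ge t/2$, we have $d_j\le\delta\le\tau_K(\|u-\xi\|)$, and (9) gives $u\in P_\xi(y)$. If $\alpha=1$, either the process stops with $d_j=0$, or $(u_j)$ converges and we pass to the limit in (9). In all cases $\|u-x\|\le\gamma t^\theta$. □

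A converse cannot hold for each individual $f$. If $f$ is a polynomial of degree at most $p$, then (3) solves (2) in one step, however $S$ behaves. We therefore let the splitting vary. A *splitting with constant* $L'$ is a pair $(\tilde f,\tilde G)$ such that $\tilde f+\tilde G=f+G$ and $\nabla^p\tilde f$ is Lipschitz on $\Omega$ with constant $L'$. All splittings have the same solution map $S$.

**Theorem 2.1** *Let $1/(p+1)<\alpha\le1$. The following are equivalent:*

1. *$(f+G)^{-1}$ is pseudo-Hölder of order $\alpha$ at $(0,x^*)$;*
2. *for every $L'>0$ there are $K,\sigma,b,\gamma$ such that, for every splitting with constant $L'$, method (5) is uniformly convergent of order $(p+1)\alpha$ with these constants.*

*In this case the conclusions of Lemma 2.1 on short steps hold as well.*

**Proof. (1) ⇒ (2).** The proofs of Proposition 2.1 and Lemma 2.1 use only (4), (6), (7) and the closedness of the graph of $f+G$ over $B_a(x^*)$. They therefore apply to every splitting, with constants that depend on it only through $L'$.

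**(2) ⇒ (1).** Take the constants for $L'=(p+1)!$. Fix $h\in X$ and $\lambda\in X^*$ with $\|h\|=\|\lambda\|=\lambda(h)=1$. For a unit vector $v\in Y$, the function $\tilde f(x)=\lambda(x)^{p+1}v$ defines a splitting with constant $L'$, and its remainder is $\lambda(u-\xi)^{p+1}v$.

Let $y\in B_b(0)$ and $x\in S(y)\cap B_{\sigma/2}(x^*)$. Let $y'=y+t^{p+1}v$ with $0<t\le\sigma/2$. Start the method for this splitting at $x_0=x-th$. By (8), there is a first iterate $u$ with $\|u-x\|\le\gamma t^\theta$. By (6), $u\in S(w)$, where
$$w=y+e_0+\lambda(u-x_0)^{p+1}v .$$
Now $\lambda(u-x_0)=t+O(t^\theta)$ and $e_0=o(t^{p+1})$, uniformly in $x,y,v$. So there is $\varepsilon>0$ such that $\|y-y'\|\le\varepsilon$ implies
$$u\in S(w),\qquad\|w-y'\|\le\tfrac12\|y-y'\|,\qquad\|u-x\|\le\gamma\|y-y'\|^\alpha .$$

Repeat the construction with $(u,w)$ in place of $(x,y)$, keeping $y'$ fixed. If $x-x^*$, $y$ and $y'$ are small enough, the geometric bounds keep all the pairs in $B_{\sigma/2}(x^*)\times B_b(0)$. The pairs reach or converge to a point $(x',y')$ of the graph of $f+G$, and
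$$\|x'-x\|\le\frac{\gamma}{1-2^{-\alpha}}\|y-y'\|^\alpha .\qquad□$$

## 3 Local convergence of the exact method

We now show that one can take $K=0$ for a large class of problems. We use two conditions.

**(F)** There is a bounded linear operator $Q:X\to Y$ of finite rank such that the inverse of
$$x\mapsto f(x^*)+(\nabla f(x^*)+Q)(x-x^*)+G(x)$$
has a single-valued Lipschitz localization at $(0,x^*)$.

**(I)** There is $\varepsilon>0$ such that $S(y)\cap B_\varepsilon(x^*)$ is discrete for every $y\in B_\varepsilon(0)$.

With $Q=0$, condition (F) is Robinson's strong regularity [23]. With $Q$ free, it is much weaker. It holds whenever $X=Y$ is a Hilbert space, $G$ is maximal monotone, and $\nabla f(x^*)$ is the sum of a coercive operator and a compact one. Indeed, a finite-rank $Q$ then makes $\nabla f(x^*)+Q$ coercive. In particular, *(F) holds for every $f$ when $G$ is maximal monotone on $\mathbb R^n$.*

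In the proofs we normalize $x^*=0$ and $f(0)=0$, and we put $D=\nabla f(0)+Q$. By (F), there are an open ball $W$ centered at $0\in Y$, a number $\rho_0>0$ with $B_{\rho_0}(0)\subset\Omega$, and a map $J:W\to B_{\rho_0}(0)$, Lipschitz with constant $\kappa>0$, such that $J(0)=0$ and
$$z\in Du+G(u)\iff u=J(z)\qquad(z\in W,\ \|u\|\le\rho_0).\tag{10}$$

We need the theorem of Chernavskii and Väisälä [26] in the following standard form (see [22, Chapter I]).

**Lemma 3.1** *Let $O\subset\mathbb R^m$ be open and connected. Let $h:O\to\mathbb R^m$ be continuous and open, with discrete fibers. Then the local degree of $h$ is nonzero at every point of $O$, and its sign is constant.*

**Proposition 3.1** *Assume (4), (F) and (I), with $\theta>1$. Then (P) holds with $K=0$.*

**Proof.** *Step 1: reduction to finite dimension.* Let $g(u)=f(u)-\nabla f(0)u$. Choose $\rho\le\min\{\rho_0,a,\varepsilon\}$ such that $B_{\rho/\kappa}(0)\subset W$ and $g-\lambda R_\xi$ is Lipschitz on $B_\rho(0)$ with constant $1/(2\kappa)$, for all $\xi\in B_\rho(0)$ and $\lambda\in[0,1]$. Choose $\omega\in(0,\rho]$ with
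$$3\omega+L\omega^{p+1}\le\frac\rho{2\kappa},\qquad 4\kappa\omega<\rho,\qquad\omega(2+4\kappa\|Q\|)<\min\{a,\varepsilon\}.$$
For $\|z\|\le3\omega$ and $\|\xi\|\le\omega$, the map $u\mapsto J(z-g(u)+\lambda R_\xi(u))$ is a $\frac12$-contraction of $B_\rho(0)$. By (10), its fixed point $s_\lambda(z)$ is the only solution in $B_\rho(0)$ of
$$z\in f(u)-\lambda R_\xi(u)+Qu+G(u).\tag{11}$$
It is continuous in $(\lambda,z)$ and Lipschitz in $z$ with constant $2\kappa$. The map $s_0$ does not depend on $\xi$, and $s_0(0)=0$.

Let $E\ne\{0\}$ be a finite-dimensional subspace of $Y$ containing the range of $Q$, and let $O=\{w\in E:\|w\|<\omega\}$. For $\|y\|\le\omega$ define
$$h_y:O\to E,\qquad h_y(w)=w-Qs_0(y+w).$$
By (11), for $w\in O$ and $v\in E$,
$$h_y(w)=v\iff w=v+Qu\ \text{ for some }u\in S(y+v)\cap B_\rho(0),\tag{12}$$
and in that case $u=s_0(y+w)$. By the choice of $\omega$, we then have $\|u\|<\rho$ and $\|y+v\|<\min\{a,\varepsilon\}$.

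If $v'\in E$ is close to $v$, then (4) gives $u'\in S(y+v')$ close to $u$. The point $w'=v'+Qu'$ is close to $w$, and $h_y(w')=v'$. So $h_y$ is open. The map $w\mapsto s_0(y+w)$ sends $h_y^{-1}(v)$ continuously and injectively into $S(y+v)\cap B_\varepsilon(0)$. So the fibers of $h_y$ are discrete, and Lemma 3.1 applies.

*Step 2: a bound on the number of zeros.* Since $0$ is an isolated zero of $h_0$, there is an open ball $O'$ centered at $0$, with closure in $O$, such that $h_0\neq0$ on $\partial O'$. Let $d=|\deg(h_0,O',0)|$, so that $d\ge1$. For small $y$ we have $\deg(h_y,O',0)=\deg(h_0,O',0)$. By Lemma 3.1, $h_y$ has at most $d$ zeros in $O'$.

*Step 3: a homotopy at the right scale.* Let $y,\xi,x$ be as in (P), with $t=\|\xi-x\|>0$. Below, $r$ is taken small independently of $y,\xi,x$. Put
$$\eta=(1+\|Q\|)ML^\alpha(2t)^\theta .$$
By (12), $Qx$ is a zero of $h_y$ in $O'$. Consider the $d$ spheres in $E$ with center $Qx$ and radii $3\eta,6\eta,\dots,3d\eta$. Each of the other zeros in $O'$, of which there are at most $d-1$, lies within distance $\eta$ of at most one sphere. Hence some sphere is at distance greater than $\eta$ from all zeros of $h_y$ in $O'$. Let $\Delta$ be the open ball it bounds. For small $r$ we have $\overline\Delta\subset O'$, and $\deg(h_y,\Delta,0)\neq0$ by Lemma 3.1.

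Set $H_\lambda(w)=w-Qs_\lambda(y+w)$, so that $H_0=h_y$. Suppose that $H_\lambda(w)=0$ with $w\in\overline\Delta$, and let $u=s_\lambda(y+w)$. Then $w=Qu$, and (11) gives
$$u\in S(y+\lambda R_\xi(u)).\tag{13}$$
By (11) we also have $x=s_\lambda(y+Qx-\lambda R_\xi(x))$. Therefore
$$\|u-x\|\le2\kappa(3d\eta+Lt^{p+1})\le\gamma t^\theta,\tag{14}$$
with $\gamma$ independent of $y,\xi,x$.

For small $r$ we have $\gamma t^\theta\le t$, so $\|u-\xi\|\le2t$. By (13), (7) and (4), there is $x'\in S(y)$ with $\|x'-u\|\le ML^\alpha(2t)^\theta$. For small $r$, (12) shows that $Qx'$ is a zero of $h_y$ in $O'$. Since $\|Qx'-w\|\le\eta$, the point $w$ is not on $\partial\Delta$.

It follows that $\deg(H_1,\Delta,0)=\deg(h_y,\Delta,0)\ne0$, so $H_1$ has a zero in $\Delta$. For the corresponding $u$, relation (13) with $\lambda=1$ says that $y\in A(u,\xi)+G(u)$, and (14) is the required estimate. □

We next show that (I) is automatic when $G$ is semialgebraic, although $f$ need not be semialgebraic. We use the projection formula of Bolte, Daniilidis, Lewis and Shiota [2], applied to each component of a map on a common stratification.

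**Lemma 3.2** *Let $J:W\to\mathbb R^n$ be Lipschitz and semialgebraic, with $W\subset\mathbb R^n$ open. Then $W$ is a finite disjoint union of $C^2$ manifolds $\Sigma$ such that $J|_\Sigma$ is $C^2$ and, for $z\in\Sigma$, every matrix in Clarke's generalized Jacobian $\partial J(z)$ agrees on $T_z\Sigma$ with the derivative of $J|_\Sigma$.*

The use of Sard's theorem below is inspired by Church's work on smooth open maps [4].

**Proposition 3.2** *Let $X=Y=\mathbb R^n$ and $p\ge2$, and let $G$ be semialgebraic. Assume (4) and (F), with $\theta>1$. Then there are $\varrho>0$, an integer $d$ and a neighborhood $V$ of $0$ such that $S(y)\cap B_\varrho(x^*)$ has at most $d$ points for every $y\in V$. Moreover, for almost every $y\in V$, the map $S$ is pseudo-Lipschitz at $(y,x)$ for all $x\in S(y)\cap B_\varrho(x^*)$.*

**Proof.** We use Euclidean norms, so that $J$ is semialgebraic. Define
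$$\Psi(z)=z+f(J(z))-DJ(z).$$
Shrink $W$ so that $\|J\|<\min\{\rho_0,a\}$ and $\|\Psi\|<a$ on $W$. By (10), $z\mapsto(J(z),\Psi(z))$ is a homeomorphism of $W$ onto a relatively open subset of the graph of $f+G$ containing $(0,0)$. Its inverse is $(x,y)\mapsto y-f(x)+Dx$. By (4), $\Psi$ is open.

*Step 1: there are arbitrarily small $\varrho>0$ such that $S(0)$ has no point of norm $\varrho$.* Suppose not. The set
$$Z=\big\{\big(\|J(z)\|,\ A(J(z),0)+z-DJ(z)\big):z\in W\big\}\subset\mathbb R\times\mathbb R^n$$
is semialgebraic of dimension at most $n$, so a nonzero polynomial $\varphi$ vanishes on it. It contains $(\|x\|,v-R_0(x))$ whenever $x\in S(v)$ and $(x,v)$ is small.

Fix $\beta$ with $1/\alpha<\beta<p+1$, and let $s>0$ and $\nu\in\mathbb R^n$. For small $t>0$, take $x\in S(0)$ of norm $st$. By (4) there is $x'\in S(t^\beta\nu)$ with $\|x'-x\|=O(t^{\alpha\beta})=o(t)$. Also $R_0(x')=O(t^{p+1})=o(t^\beta)$. Hence
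$$\varphi\big(t(s+o(1)),\ t^\beta(\nu+o(1))\big)=0 .$$
Give the first variable weight $1$ and the others weight $\beta$. Let $\varphi_0\neq0$ be the sum of the terms of $\varphi$ of least weight $m$. Dividing by $t^m$ and letting $t\to0$ gives $\varphi_0(s,\nu)=0$ for all $s>0$ and all $\nu$. This is a contradiction.

*Step 2: a proper map.* Take a small $\varrho$ as in Step 1. By compactness, there is an open cube $V$ centered at $0$ such that no $S(y)$ with $y\in V$ has a point of norm $\varrho$. We may also assume that $y-f(x)+Dx\in W$ for $\|x\|\le\varrho$ and $y\in V$. Put
$$U=\{z\in W:\|J(z)\|<\varrho,\ \Psi(z)\in V\}.$$
Then $\Psi:U\to V$ is open and proper. The number $\mu(y)\in\mathbb N\cup\{\infty\}$ of preimages of $y$ in $U$ equals the number of points of $S(y)\cap B_\varrho(0)$. Since $\Psi$ is open, $\mu$ is lower semicontinuous.

*Step 3: $\mu$ is finite and constant on almost every line parallel to an axis.* Let $\pi:\mathbb R^n\to\mathbb R^{n-1}$ delete one coordinate. For $c\in\pi(V)$ put
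$$\Gamma_c=\{z\in U:\pi\Psi(z)=c\}.$$
We claim that, for almost every $c$, the set $\Gamma_c$ is a one-dimensional topological manifold without boundary. This is clear if $n=1$, so let $n\ge2$.

On each manifold $\Sigma$ of Lemma 3.2 the map $\pi\Psi$ is $C^2$, and $\dim\Sigma\le n$. By Sard's theorem, almost every $c$ is a regular value of all the maps $\pi\Psi|_\Sigma$. Fix such a $c$ and a point $z\in\Gamma_c\cap\Sigma$. There is a hyperplane $\Pi$ of $\mathbb R^n$, contained in $T_z\Sigma$, on which the derivative of $\pi\Psi|_\Sigma$ at $z$ is injective. Let $\psi$ be a linear form with kernel $\Pi$.

By Lemma 3.2 and the chain rule, every matrix in $\partial(\pi\Psi)(z)$ agrees with this derivative on $\Pi$. So every matrix in the generalized Jacobian of $(\pi\Psi,\psi)$ at $z$ is nonsingular. By Clarke's inverse function theorem [6, Theorem 7.1.1], $(\pi\Psi,\psi)$ is a homeomorphism near $z$. It carries $\Gamma_c$ locally onto an open part of $\{c\}\times\mathbb R$, which proves the claim.

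For such a $c$, the map $\Psi$ from $\Gamma_c$ to the open segment $V\cap\pi^{-1}(c)$ is open and proper. A continuous open map between open intervals is strictly monotone, so this map is a local homeomorphism. It is therefore a finite covering, and $\mu$ is finite and constant on the segment.

*Step 4: conclusion.* Apply Step 3 in each coordinate direction. By Fubini's theorem, $\mu$ equals a finite constant $d$ almost everywhere in $V$. The set $\{\mu>d\}$ is open and null, hence empty.

Finally, $\Psi$ maps the manifolds $\Sigma$ of dimension less than $n$, and its critical points in the others, onto a null set. For $y\in V$ outside this set, $\Psi$ is a local diffeomorphism at every preimage $z\in U$ of $y$. Then $J\circ\Psi^{-1}$ is a Lipschitz localization of $S$ at $(y,J(z))$. □

**Theorem 3.1** *Let $1/(p+1)<\alpha\le1$, and let $(f+G)^{-1}$ be pseudo-Hölder of order $\alpha$ at $(0,x^*)$. Assume (F) and one of the following:*

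(i) *condition (I) holds;*

(ii) *$X=Y=\mathbb R^n$, $p\ge2$, and $G$ is semialgebraic.*

*Then the exact method (3) is uniformly convergent of order $(p+1)\alpha$, the conclusions of Lemma 2.1 on short steps hold for it, and assertion 2 of Theorem 2.1 holds with $K=0$.*

*In case (ii), $\sigma$ and $b$ can be chosen so that, for almost every $y\in B_b(0)$, every sequence of (3) with short steps that starts in $B_\sigma(x^*)$ converges with Q-order at least $p+1$. The constant in this last rate may depend on $y$.*

**Proof.** In case (ii), Proposition 3.2 gives (I). In both cases Proposition 3.1 gives (P) with $K=0$, and Lemma 2.1 applies.

For another splitting, the subproblem is (6) with another remainder. The proof of Proposition 3.1 uses only the bounds (7) on the remainder. Keeping $g$, $Q$ and $J$ unchanged, we therefore obtain common constants for all splittings with a given constant $L'$.

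In case (ii), take $17\sigma\le\varrho$ and $B_b(0)\subset V$. The limit $x$ of a sequence with short steps lies in $B_\varrho(x^*)$. So, for almost every $y$, the map $S$ is pseudo-Lipschitz at $(y,x)$. Apply Proposition 2.1 and Lemma 2.1 at $(y,x)$, with $\alpha=1$, to a tail of the sequence. □

In particular, let $G$ be semialgebraic and maximal monotone on $\mathbb R^n$, and let $\nabla^2f$ be Lipschitz. If $S$ is pseudo-Hölder of some order $\alpha>1/3$, then the method of [16] has an attraction region independent of small $y$. It converges there with order $3\alpha$ for every such $y$, and cubically for almost every such $y$.

We do not know whether (I) can be omitted from case (i). The next section shows that (F) cannot.

## 4 Sharpness

**Example 4.1 (the threshold).** Let $X=Y=\mathbb C$, $f(z)=z^{p+1}$ and $G\equiv\{0\}$. Conditions (F) and (I) hold. The product of the distances from $x'\in S(y')$ to the roots of $z^{p+1}=y''$, counted with multiplicity, is $|y'-y''|$. So (4) holds with $\alpha=1/(p+1)$.

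For $y=0$, method (3) reads $x_{k+1}^{p+1}=(x_{k+1}-x_k)^{p+1}$. Hence $|x_{k+1}|\ge|x_k|/2$, and no sequence with $x_0\ne0$ converges superlinearly. For $p=2$ and $f(x)=x^3$ on $\mathbb R$, the first subproblem has no solution when $y=0$ and $x_0\neq0$.

**Example 4.2 (the order).** Let $X=Y=\mathbb R$, $f(x)=x^{p+1}$ and $G(x)=\{\operatorname{sgn}(x)|x|^{1/\alpha}-f(x)\}$, with $1/(p+1)<\alpha\le1$. Then (4), (F) and (I) hold. For $y=0$, any $K$, and small $x_k\neq0$ and $x_{k+1}$, relation (6) gives
$$|x_{k+1}|^{1/\alpha}=(1+o(1))|x_{k+1}-x_k|^{p+1}.$$
Thus $|x_{k+1}|\sim|x_k|^\theta$, and the order $\theta$ cannot be increased.

The last result shows that the defect in (5) has the best possible order. It rests on a finite-valued map of the disc without fixed points. Such maps are classical [21], and our construction is a Lipschitz version of the simple connectivity contained in Bott's theorem [3].

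**Proposition 4.1** *Let $1/(p+1)<\alpha<1$, $X=Y=\mathbb C$, $f(u)=u^{p+1}$ and $x^*=0$. There is a map $G$ with closed graph such that $S$ is pseudo-Hölder of order $\alpha$ at $(0,0)$, every $S(y)$ has at most three points, and the following holds. There are $c>0$ and points $\xi_j\to0$ such that, for all large $j$ and all $|u|\le c$,*
$$\operatorname{dist}\big(0,A(u,\xi_j)+G(u)\big)\ge c\max\{|u-\xi_j|,2^{-j}\}^{p/(1-\alpha)}.\tag{15}$$
*In particular, for $y=0$ and $x_k=\xi_j$, neither (3) nor (5) with $K<c$ has a solution in $B_c(0)$.*

**Proof.** *Step 1: a map without fixed points.* Let $\mathcal E$ be the space of nonempty subsets of the unit circle with at most three points, with the Hausdorff metric. Write $\chi(s)=e^{2\pi is}$, and consider the loops
$$\mathfrak a(s)=\{\chi(s)\},\qquad\mathfrak b(s)=\{\chi(s),1\}\qquad(0\le s\le1),$$
based at $\{1\}$. Deform the pair $(g_1,g_2)$ linearly from $(s,s)$ to $(\min\{2s,1\},\max\{2s-1,0\})$. The sets $\{\chi(g_1),\chi(g_2)\}$ give a Lipschitz homotopy from $\mathfrak a$ to the loop $\{\chi(2s),1\}$, which is $\mathfrak b$ traversed twice. Adding the point $1$ gives a Lipschitz homotopy from $\mathfrak b$ to the same loop.

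In the group of Lipschitz homotopy classes of based Lipschitz loops, we thus have $[\mathfrak a]=[\mathfrak b]=[\mathfrak b]^2$. So $[\mathfrak a]$ is trivial. Hence there is a Lipschitz map $\Phi$ from the closed unit disc to $\mathcal E$ with $\Phi(\zeta)=\{-\zeta\}$ for $|\zeta|=1$. Extend it by
$$\Phi(\zeta)=\big\{-\max\{2-|\zeta|,0\}\,\zeta/|\zeta|\big\}\qquad(|\zeta|\ge1).$$
Then $\Phi$ is bounded and Lipschitz, hence $\alpha$-Hölder, and $\zeta\notin\Phi(\zeta)$ for every $\zeta$. By compactness and boundedness, there is $c_0>0$ with
$$\operatorname{dist}(\zeta,\Phi(\zeta))\ge c_0(1+|\zeta|)\qquad(\zeta\in\mathbb C).\tag{16}$$

*Step 2: definition of $G$.* Put
$$t_j=2^{-j},\quad v_j=t_j^{p+1},\quad\ell_j=(p+1)t_j^p,\quad\varepsilon_j=\ell_j^{1/(1-\alpha)},\quad\xi_j=v_j-t_j .$$
Then $\ell_j\varepsilon_j^\alpha=\varepsilon_j$ and $\varepsilon_j=o(v_j)$. For $j$ at least some $j_0$, the discs $B_{2\varepsilon_j}(v_j)$ are disjoint and omit $0$. Define
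$$S(v)=v+\varepsilon_j^\alpha\,\Phi\big((v-v_j)/\varepsilon_j\big)$$
on the $j$th disc, and $S(v)=\{v\}$ elsewhere. The added terms have a common $\alpha$-Hölder constant and vanish on the boundaries of the discs. So $S$ is $\alpha$-Hölder for the Hausdorff metric on bounded sets, and $S(0)=\{0\}$. The map $G=S^{-1}-f$ has closed graph.

*Step 3: proof of (15).* The elements of $A(u,\xi_j)+G(u)$ are the numbers
$$e=v-(u-\xi_j)^{p+1}\quad\text{with }u\in S(v).$$
If (15) fails for every $c$, there are such numbers, along a sequence with $j\to\infty$ and $u\to0$, for which
$$e=o\big(\max\{|u-\xi_j|,t_j\}^{p/(1-\alpha)}\big).$$
Since $p/(1-\alpha)>p+1$, we get $v=O((|u|+t_j)^{p+1})$. Then $u=O(|v|^\alpha)=O((|u|+t_j)^\theta)$, which forces $u=o(t_j)$.

Consequently $u-\xi_j\sim t_j$, $e=o(\varepsilon_j)$ and $v\sim v_j$. So $v$ lies in no disc other than possibly the $j$th, and
$$u-v_j=\varepsilon_j\zeta+\varepsilon_j^\alpha\zeta',\qquad\zeta=(v-v_j)/\varepsilon_j,\quad\zeta'\in\Phi(\zeta).$$
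Because $u-v_j=o(t_j)$, we have $(u-\xi_j)^{p+1}=v_j+(1+o(1))\ell_j(u-v_j)$. Therefore
$$e/\varepsilon_j=\zeta-(1+o(1))(\ell_j\zeta+\zeta')=\zeta-\zeta'+o(1+|\zeta|).$$
By (16), eventually $|e|\ge c_0\varepsilon_j/2$. This contradicts $e=o(\varepsilon_j)$. □
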